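# A Second Sample for Sophistication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sophistication is meant to count the structural information in data and leave out the noise. Bloem, de Rooij and Adriaans argued that this cannot be done objectively for a single string, and remarked that a second sample might be needed. We determine what further samples achieve for *coarse* sophistication, when one model, taken from the unrestricted class, must code each item separately. For every data set with an even number of items, this sophistication equals the average algorithmic mutual information between two random halves of the data, up to an absolute constant factor and a term logarithmic in the size of the data. The same holds for every source of independent items of bounded length, when the model is chosen before the sample is drawn. No assumption of computability, stochasticity or depth is needed. For data sets, we also show that the constant factor cannot be removed, and that the characterization fails for sophistication with a hard cut-off.

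## 1 Introduction

Kolmogorov complexity charges the same price for a bit of structure as for a bit of noise. *Sophistication* is the common name for attempts to charge only for the structure. The data is described by a two-part code, first a model and then the noise, and the size of the model is reported [2, 11, 14].

Bloem, de Rooij and Adriaans [7] showed that the balance between the two parts cannot be trusted. A universal model explains everything as noise, a singleton explains everything as structure, and a change of programming language can decide between them. Variants that escape this, such as the coarse sophistication of Antunes and Fortnow [2], find almost no structure in *shallow* data, that is, data that can be decompressed within a fixed computable time bound. The authors of [7] conclude that a single string probably has no objective model. Their example is a picture that can be read as an image, as a painting or as a Monet. They suggest that choosing among these readings takes either further assumptions or a second sample.

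This paper takes up the second sample. Suppose the data consists of an even number $m$ of items, each of at most $n$ bits. There are two natural ways to measure its structure.

1. We can look for one model that codes each item separately. We pay for the size of the model, and for the amount by which its two-part code misses the optimum. The smallest total is the coarse sophistication $S$.
2. We can split the items at random into two halves, and measure their average mutual information $J$. This involves no models. It belongs to a different tradition of complexity measures [6, 12, 18].

Our main result is that the two agree. There is an absolute constant $C$ such that for every such data set

$$J-O(\log mn)\;\le\; S\;\le\; C\,J+O(\log mn).$$

The left inequality is easy. The right one says that whenever the halves share little information, there is a small model under which all the items are nearly independent. We prove the same for an arbitrary source, where the model must predict fresh items.

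The right inequality faces two obstacles. First, mutual information need not be embodied in any string [10]. Yet the items together can have a redundancy of about $mJ$ bits, and one model of $O(J)$ bits must account for nearly all of it. In Section 4 we construct this model from any computable compressor for the halves. Second, the data may be so deep that no simple compressor is good. In Section 5 we show that depth is either shared by the halves, and so already counted in $J$, or confined to very few items, which a universal model can absorb.

The closest work in algorithmic statistics is that of Milovanov [17], who extended two-part codes to several strings. He noted that common information prevents a pair from having a simple good model, which is the idea of the left inequality. He also showed that the full trade-off between model size and code length for a pair is not determined by its complexities and single-string profiles. In Shannon's theory, Austin [3] proved that a distribution on $m$ coordinates with dual total correlation $o(m)$ is a low-information mixture of distributions that are close to products in a transportation metric. We borrow his idea of conditioning on some of the coordinates. Our result concerns individual data, measures the error in code length, is two-sided, and holds however large $J$ is.

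In Section 6 we return to over- and underfitting. We show that $S$ recovers the complexity of a source that can be identified from half the sample, and we mark the limits of the result. Section 7 discusses what this means for the arguments of [7].

## 2 Notation

An *item* is a binary string of length at most $n$. We write $X$ for the set of items and $\epsilon$ for the empty string. The number of items $m=2h$ is even. Logarithms are binary. We write $A\lesssim B$ for $A\le B+O(\log mn)$, where the hidden constant depends only on the programming language, and $A\approx B$ if this holds in both directions.

Let $K$ be prefix complexity and $I(x:y)=K(x)+K(y)-K(x,y)$. We use symmetry of information and submodularity, $K(x)+K(x,y,z)\lesssim K(x,y)+K(x,z)$. These hold under any condition, for objects whose complexity is polynomial in $mn$ [15]. Two standard consequences are

$$I(x':y)\lesssim I(x:y)+K(x'\mid x),\qquad K(z)\lesssim K(z\mid x)+K(z\mid y)+I(x:y). \tag{1}$$

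Shannon entropy and information are written $H$ and $\mathrm I(\cdot\,;\cdot)$.

As in [7, Section 5], let $p_i$ be the output distribution of the $i$-th partial computable prefix function when it is fed random bits. We call these distributions *models*. They are exactly the lower semicomputable semimeasures, and the correspondence is effective. They include the singletons and the universal model $\mathbf m(x)=2^{-K(x)}$. Let $K(Q)=\min\{K(i):p_i=Q\}$.

For a tuple $y$ of at most $m$ items, let $Q(y)=\prod_j Q(y_j)$. The coding theorem gives

$$K(y\mid i)\lesssim-\log p_i(y),\qquad K(y)\lesssim K(Q)-\log Q(y). \tag{2}$$

We also cite (2) for any other semimeasure on tuples that is lower semicomputable from an object $z$, with $K(z)$ in place of $K(Q)$.

A *table* is a probability distribution with finite support and rational values, given as a list. Its complexity is that of the list. A table on $X$ is also a model, of no greater complexity up to a constant. When we construct a table of total mass below one, we tacitly normalize it, which only shortens its code lengths.

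Throughout, $Y=(y_1,\dots,y_m)$ is a random tuple of one of two kinds.

- A *data set* $D$ is a multiset of $m$ items. Its *shuffle* $Y$ lists them in uniformly random order.
- A *source* $P$ is any probability distribution on $X$, computable or not. Its *sample* $Y$ consists of $m$ independent draws.

In both cases $a$ and $b$ are the two halves of $Y$, and

$$f(j)=\mathbb E\,K(y_1,\dots,y_j).$$

If $D$ has $\nu(D)$ distinct listings, symmetry of information gives $f(m)\approx K(D)+\log\nu(D)$. Thus $f(m)$ is the complexity of the data in a typical order.

## 3 The sophistication of a sample

We extend coarse sophistication [2] to several items, using the two-part codes of [17].

**Definition 1 (Sophistication).** The *excess* of a model $Q$ is $\delta(Q)=K(Q)+\mathbb E[-\log Q(Y)]-f(m)$. The *sophistication* of $Y$ is

$$S=\min_Q\,\{K(Q)+\delta(Q)\}.$$

By (2), $\delta(Q)\gtrsim0$. For a data set, $Q(Y)$ does not depend on the order, and we also write it as $Q(D)$. There is no slack parameter, and no model is excluded.

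**Definition 2 (Shared information).** The *shared information* of $Y$ is $J=2f(h)-f(m)$.

Up to a constant, $J=\mathbb E\,I(a:b)$, so $J\gtrsim 0$. A change of programming language changes $K(Q)$ and $f$ by a bounded amount and leaves $Q(Y)$ alone. Both $S$ and $J$ are therefore invariant up to an additive constant.

**Theorem 1 (Data sets).** There is an absolute constant $C$ such that every data set of an even number $m$ of items, each of length at most $n$, satisfies $J\lesssim S\lesssim CJ$.

**Theorem 2 (Sources).** With the same $C$, for every probability distribution on strings of length at most $n$ and every even $m$, the sample of size $m$ satisfies $J\lesssim S\lesssim CJ$.

In Theorem 1 the model may be fitted to the data. In Theorem 2 it depends only on the source and on $m$, and it is judged by its expected loss.

The lower bounds take one line. By (2), every model has $f(h)\lesssim K(Q)+\frac12\mathbb E[-\log Q(Y)]$. Doubling this and subtracting $f(m)$ gives $J\lesssim K(Q)+\delta(Q)$. The next two sections prove the upper bounds.

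## 4 From compressors to models

Let $R$ be a table on $X^h$. We think of it as a compressor for half of the data, free to exploit any dependence between the items. Write

$$L=\mathbb E[-\log R(a)].$$

We will turn $R$ into a model for single items, at a cost proportional to $2L-f(m)$ and $K(R)$. We may first average $R$ with the uniform distribution on $X^h$, which adds at most one bit to $L$. So we assume $R\ge\frac12|X|^{-h}$ throughout this section.

Both constructions first produce a distribution $W$ over models. The following lemma extracts one simple model from it. It is a form of the principle of Vereshchagin and Vitányi that an object with many descriptions has a simple one [20, 17]. The proof is in the appendix.

**Lemma 1.** Let $\mathcal S$ and $\mathcal Q$ be finite sets, $W$ a distribution on $\mathcal Q$, and $\ell:\mathcal S\times\mathcal Q\to[0,\Lambda]$, all computable from an object $z$. Let $\Lambda$ and $\log|\mathcal S|$ be bounded by a fixed polynomial in $mn$. Then there is a set $\mathcal Q_0\subseteq\mathcal Q$ with $\log|\mathcal Q_0|\lesssim\Lambda$ such that for every $s\in\mathcal S$ some $Q\in\mathcal Q_0$ satisfies

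$$K(Q)+\ell(s,Q)\lesssim K(z)-\log\sum_{Q'}W(Q')\,2^{-\ell(s,Q')}.$$

### 4.1 Data sets

A predictor trained on one half of the data codes the other half well, but describing it may cost as much as its training data. We therefore train on imaginary data drawn from $R$, and show that this works with large enough probability.

**Lemma 2.** For every data set and every table $R$ on $X^h$, there is a table $Q$ on $X$ with

$$K(Q)+\delta(Q)\lesssim 5\,(2L-f(m))+6K(R).$$

*Proof.* For $u\in X^h$, let $R(x\mid u_{\le j})$ be the probability under $R$ that coordinate $j+1$ is $x$, given that the first $j$ coordinates are $u_1,\dots,u_j$. As in Yang and Barron [21], we average these predictions:

$$Q_u(x)=\frac1h\sum_{j=0}^{h-1}R(x\mid u_{\le j}).$$

For each $i$, the tuple $(a_{\le j},b_i)$ has the same distribution as $(a_{\le j},a_{j+1})$. By convexity of $-\log$,

$$\mathbb E[-\log Q_a(b)]\le\sum_{j=0}^{h-1}\mathbb E[-\log R(a_{j+1}\mid a_{\le j})]=L. \tag{3}$$

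For $u,v\in X^h$ define

$$\Phi(v)=\sum_{u}R(u)\sqrt{Q_u(v)},\qquad T(u,v)=\frac{R(u)R(v)\sqrt{Q_u(v)}}{\Phi(v)}.$$

Then $T$ is a probability distribution on $X^m$, computable from $R$. By (2) and (3),

$$f(m)\lesssim K(R)+\mathbb E[-\log T(a,b)]\le K(R)+\tfrac52L+\mathbb E\log\Phi(b). \tag{4}$$

We need one model for both halves, so let $Q_{uv}=\frac12(Q_u+Q_v)$. The product $Q_{uv}(D)$ expands into $2^m$ terms, one for each way of assigning the items to $Q_u$ or $Q_v$. Keeping only the balanced assignments gives

$$Q_{uv}(D)\ge2^{-m}\binom mh\,\mathbb E[Q_u(b)Q_v(a)]\ge\frac{\mathbb E[Q_u(b)Q_v(a)]}{m+1}.$$

Let $W(u,v)=R(u)R(v)$. By concavity of the square root, and then of the logarithm,

$$\log\sum_{u,v}W(u,v)\sqrt{Q_{uv}(D)}\;\ge\;\log\frac{\mathbb E[\Phi(b)\Phi(a)]}{\sqrt{m+1}}\;\ge\;2\,\mathbb E\log\Phi(b)-\tfrac12\log(m+1). \tag{5}$$

Apply Lemma 1, with $\mathcal S$ the set of all data sets, the models $Q_{uv}$ weighted by $W$, and $\ell(D,Q)=-\frac12\log Q(D)$. This loss is polynomially bounded because $Q_{uv}(x)\ge\frac12|X|^{-h}$. By (4) and (5), we obtain a table $Q$ with

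$$K(Q)-\tfrac12\log Q(D)\lesssim 5L-2f(m)+3K(R).$$

Double this and subtract $f(m)$. $\square$

The proof also gives a statement without Kolmogorov complexity. Let $Y$ be any exchangeable tuple over a finite alphabet, and let $R$ be the law of $a$. Replace (4) by $H(Y)\le\mathbb E[-\log T(Y)]$, and use $\sum WQ\ge(\sum W\sqrt Q)^2$. It follows that the relative entropy from the law of $Y$ to some mixture of i.i.d. laws is at most $5\,\mathrm I(a;b)+\log(m+1)$. Finite de Finetti theorems such as [5] control a small number of the coordinates. This bound controls all $m$.

### 4.2 Sources

The model of Lemma 2 may be useless on a fresh item. To obtain one that generalizes, we first treat a random source. We train a predictor on real data and let it generate a synthetic sample. The synthetic sample turns out to predict nearly as well as the real one, while carrying only $O(J)$ bits about the source. A teacher and a student are also used to describe models in [9].

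**Lemma 3.** Let $m\ge4$. Let $P$ be a random source taking finitely many values, and let $x,x_1,x_2,\dots$ be independent draws from $P$. Put $H_j=H(x_1,\dots,x_j)$ and $G=2H_h-H_m$. There is a finite-valued random variable $Z$, independent of $x$ given $P$, with

$$\mathrm I(Z;P)\le3G,\qquad m\,H(x\mid Z)\le H_m+17G.$$

*Proof.* Let $\eta=(H_m-H_h)/h$ and $\varphi(j)=H_j-j\eta$. By exchangeability $\varphi$ is concave, and we have $\varphi(0)=0$ and $\varphi(h)=\varphi(m)=G$. So the increments $\Delta_j=\varphi(j+1)-\varphi(j)$ are nonincreasing, and nonnegative for $j\le h$. With $s=\lfloor h/2\rfloor$, this gives

$$0\le\Delta_{2s}\le\Delta_s\le\varphi(s)/s\le G/s.$$

Let $u=(x_1,\dots,x_s)$ and $v=(x_{s+1},\dots,x_{2s})$. Then $\mathrm I(u;v)=2\varphi(s)-\varphi(2s)\le G$.

Given $(u,v)$, draw $Z=(z_1,\dots,z_s)$ independently from the conditional law of $x$ given $(u,v)$, using fresh randomness. Each $(u,v,z_j)$ is distributed as $(u,v,x)$. Hence $H(Z\mid u,v)=s(\eta+\Delta_{2s})$, while $H(Z\mid u)$ and $H(Z\mid v)$ are at most $s(\eta+\Delta_s)$. Therefore

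$$\mathrm I(Z;u,v)\le\mathrm I(u;v)+\mathrm I(Z;u\mid v)+\mathrm I(Z;v\mid u)\le G+2s(\Delta_s-\Delta_{2s})\le3G.$$

Since $Z$ depends on $P$ only through $(u,v)$, the first claim follows.

Adding $H(Z\mid u,v)$ to the bound $G+2s(\Delta_s-\Delta_{2s})$ gives $H(Z)\le s\eta+3G$. The tuple $(z_1,\dots,z_s,x)$ is i.i.d. given $(u,v)$, so it is exchangeable, and

$$H(x\mid Z)\le H(Z)/s\le\eta+3G/s.$$

The second claim follows from $m\eta=H_m-G$ and $m/s\le6$. $\square$

The minimax theorem carries this over to a fixed source.

**Lemma 4.** Let $m\ge4$. For every source and every table $R$ on $X^h$, there is a table $Q$ on $X$ with

$$K(Q)+\delta(Q)\lesssim23\,(2L-f(m))+24K(R).$$

*Proof.* We may assume that $mn$ is large, since otherwise the uniform table suffices. Let $\mathcal Q$ consist of the tables on $X$ whose values are positive multiples of $1/(m|X|)$. For every distribution $q$ on $X$, rounding gives a $Q\in\mathcal Q$ with $Q\ge(1-1/m)q$. Let $\ell(P,Q)=h\,\mathbb E_{x\sim P}[-\log Q(x)]$, which is at most $(mn)^2$ for $Q\in\mathcal Q$. Let $N=(mn)^{10}$, and let $\mathcal S$ consist of the sources whose values are multiples of $1/N$. Then $\log|\mathcal S|\le N\log|X|$.

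We first prove the lemma for $P\in\mathcal S$. For distributions $W$ on $\mathcal Q$ and $T\ge\frac12|X|^{-m}$ on $X^m$, define

$$F(P;W,T)=-2\log\sum_QW(Q)2^{-\ell(P,Q)}+22\,\mathbb E_P[-\log T(Y)]-46\,\mathbb E_P[-\log R(a)].$$

Fix a prior on $\mathcal S$, and take $Z$ from Lemma 3. Let $Q_Z\in\mathcal Q$ be the rounded law of $x$ given $Z$. Let $W$ be the law of $Q_Z$, and $W_P$ its law given $P$. By Jensen's inequality,

$$-\log\sum_QW(Q)2^{-\ell(P,Q)}\le\sum_QW_P(Q)\Big(\log\frac{W_P(Q)}{W(Q)}+\ell(P,Q)\Big).$$

So the first term of $F$ has prior mean at most

$$2\,\mathrm I(Z;P)+mH(x\mid Z)+m\log\tfrac m{m-1}\;\le\; H_m+23G+2\;=\;46H_h-22H_m+2.$$

Let $T$ be the average of the uniform distribution and the marginal law of $Y$. The second term then has mean at most $22(H_m+1)$, and the third has mean at most $-46H_h$. Thus for every prior, some pair $(W,T)$ makes the mean of $F$ at most $24$.

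This mean is linear in the prior. It is convex and continuous in $(W,T)$, which ranges over a compact convex set. By the minimax theorem, one pair has $F(P;W,T)\le24$ for all $P\in\mathcal S$. A rational pair with $F<25$ on $\mathcal S$ can then be found by search from $R$, $m$ and $n$. For this pair, (2) gives $\mathbb E_P[-\log T(Y)]\gtrsim f(m)-K(R)$. Hence

$$-2\log\sum_QW(Q)2^{-\ell(P,Q)}\lesssim46L-22f(m)+22K(R).$$

Lemma 1 provides a set $\mathcal Q_0$, independent of $P$, that contains a $Q$ with

$$2K(Q)+2\ell(P,Q)\lesssim46L-22f(m)+24K(R). \tag{6}$$

Subtracting $f(m)$ proves the lemma for $P\in\mathcal S$.

Now let $P$ be arbitrary, and let $\hat P\in\mathcal S$ be the empirical distribution of $N$ independent draws from it. By Hoeffding's inequality, for each $Q$ we have $|\ell(\hat P,Q)-\ell(P,Q)|\le1$ except with probability $2\exp(-2(mn)^6)$. Since $\log|\mathcal Q_0|\lesssim(mn)^2$, with high probability this holds for all $Q\in\mathcal Q_0$.

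The numbers $L$ and $f(m)$ are expectations of functions of at most $m$ independent items, with values in $[0,O(mn)]$. Their values under $\hat P$ have bias $O(m^3n/N)$, because $m$ draws from $N$ points repeat a point with probability at most $m^2/N$. Changing one of the $N$ points changes them by $O(m^2n/N)$. By McDiarmid's inequality, with high probability both are within $1$ of their values under $P$. For a $\hat P$ with all these properties, (6) for $\hat P$ implies (6) for $P$. $\square$

This settles the shallow case. Suppose that every possible half $a$ has a program of length $\approx K(a)$ that halts within a fixed computable function of $mn$. Time-bounded complexity then gives a table with $K(R)\approx0$ and $L\lesssim f(h)$. So $S\lesssim5J$ for such data sets, and $S\lesssim23J$ for such sources when $m\ge4$.

## 5 Removing depth

For deep data, no simple table has $L$ close to $f(h)$. We show that after a few items are removed, there is a table of complexity $O(J)$ that is good enough.

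We will cut the data at places that depend on the data. For a tuple $y$, let

$$\mu(y)=\max_j I(y_{\le j}:y_{>j}).$$

A *segment* of a tuple is a contiguous subtuple. By (1), each segment $z$ of $y$ has $\mu(z)\lesssim\mu(y)$. If $y$ is the concatenation of a tuple $u$, an item $x$ and a tuple $v$, then cutting twice gives

$$K(u)+K(x)+K(v)\lesssim K(y)+2\mu(y). \tag{7}$$

**Lemma 5.** For every shuffle and every sample, $\mathbb E\,\mu(Y)\lesssim2J$.

The proof is in the appendix. It adapts the fact that a random set achieves, on average, half the maximum of a nonnegative symmetric submodular function [8].

Fix a universal prefix machine for $K$. Let $t_k$ be the longest running time of a halting program of length at most $k$. A tuple is *$k$-shallow* if one of its shortest programs halts within $t_k$ steps, and *$k$-deep* otherwise. We always take $k$ large enough that the empty tuple is $k$-shallow.

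Let $\mathbf m_k(z)=2^{-l}$, where $l$ is the length of the shortest program that prints $z$ within $t_k$ steps, and let $\mathbf m_k(z)=0$ if there is none. This semimeasure is computable from $t_k$, and $K(t_k)\le k+O(1)$. On $k$-shallow tuples it equals $2^{-K(z)}$.

It is well known that deep strings carry information about the halting problem [1, 19]. What matters here is that they all carry the same information.

**Lemma 6.** Let $u$ and $v$ be tuples of at most $m$ items, each with a $k$-deep segment. Then $I(u:v)\ge k-O(\log kmn)$.

*Proof.* Let $z$ be a $k$-deep segment of $u$. From $u$, the position of $z$ and $K(z)$, we can find a shortest program for $z$. Its running time exceeds $t_k$, so given $k$ we can compute $t_k$. Thus $K(t_k\mid u)=O(\log kmn)$, and likewise for $v$. From $t_k$ and $k$ we can compute a string of complexity above $k$, so $K(t_k)\ge k-O(\log k)$. Now apply the second inequality of (1). $\square$

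**Lemma 7.** Let $Y$ be a shuffle or a sample. We can replace some items of $Y$ by $\epsilon$, so that the result $Y'$ is a random tuple of the same kind, and find a table $R$ on $X^m$, such that:

- (a) the expected number of replaced items is at most $4$;
- (b) $K(R)\lesssim4J$;
- (c) $\mathbb E[-\log R(Y')]+\kappa\lesssim f(m)+16J$, where $\kappa$ is the expected sum of $K(y_j)$ over the replaced items.

*Proof for a data set.* By Lemma 5, some listing $y$ of $D$ has $\mu:=\mu(y)\lesssim2J$. By Lemma 6, we can choose $k\lesssim\mu$ so that no cut of $y$ has a $k$-deep segment on both sides.

Let $j$ be the least index for which $y_{\le j}$ is $k$-deep, or $j=m$ if there is none. Then $u=y_{<j}$ and $v=y_{>j}$ are both $k$-shallow. We replace the single element $x=y_j$ of $D$ by $\epsilon$. Let $D'$ be the new data set, and let $w$ be its listing $u,\epsilon,v$.

For $w'\in X^m$ define

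$$R_0(w')=\frac1m\sum_{i:\,w'_i=\epsilon}\mathbf m_k(w'_{<i})\,\mathbf m_k(w'_{>i}).$$

This has total mass at most one and complexity $\lesssim\mu$. By (1), $I(u:v)\lesssim\mu$, so

$$-\log R_0(w)\lesssim K(u)+K(v)\lesssim K(w)+\mu.$$

Let $R(w')$ be the average of $R_0$ over the distinct reorderings of $w'$. Then $K(R)\lesssim\mu$, and $R(Y')=R(w)$ always. On the listings of $D'$, the function $R_0(\cdot)/(\nu(D')R(w))$ is a probability distribution, computable from $D'$ and $R_0$. By (2),

$$K(w)\lesssim K(D')+K(R_0)-\log R_0(w)+\log\nu(D')+\log R(w).$$

It follows that $-\log R(w)\lesssim K(D')+\log\nu(D')+2\mu$.

It remains to return from $D'$ to $D$. By (1) and (7), $I(D':x)\lesssim I((u,v):x)\lesssim2\mu$. Since $K(D',x)\lesssim K(D)$, we get $K(D')+K(x)\lesssim K(D)+2\mu$. Also $\nu(D')\le m\,\nu(D)$. Hence

$$-\log R(w)+K(x)\lesssim K(D)+\log\nu(D)+4\mu\lesssim f(m)+8J.\qquad\square$$

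*Proof for a source.* Let $p$ be the probability that $a$ has a $k$-deep segment. The halves are independent, and $I(a:b)\ge-O(1)$ always. So Lemma 6 gives $p^2\,(k-O(\log kmn))\le J+O(1)$. We can therefore choose $k\lesssim4J$ with $p\le\frac12$. Replace every item that is $k$-deep, as a tuple of length one, by $\epsilon$. The same map is applied to each item, so $Y'$ is a sample from a new source.

For the analysis, divide $Y$ into consecutive *runs*. A run that starts at $s$ ends at the first index $e$ for which $(y_s,\dots,y_e)$ has a $k$-deep segment, or at $e=m$ if there is none. Its *body* $(y_s,\dots,y_{e-1})$ has no $k$-deep segment. In particular the body is $k$-shallow, and only the last item of a run can be replaced. Whether a run starts at $s$ depends only on $y_{<s}$.

Call a run starting at $s$ *long* if the $\min\{h,m-s+1\}$ items from $s$ onwards have no $k$-deep segment. Given $y_{<s}$, this has probability at least $\frac12$. A long run is either the last run or has more than $h$ items, so at most two runs are long. The number of runs $\rho$ therefore has $\mathbb E\rho\le4$. This proves (a).

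For each run, apply (7) to its body, its last item and the rest of $Y$ after it. The sum telescopes:

$$\sum_{\text{runs}}\big(K(\text{body})+K(\text{last item})\big)\le K(Y)+\sum_{\text{starts }s}\big(2\mu(y_{\ge s})+O(\log mn)\big).$$

The event that a run starts at $s$ is independent of $y_{\ge s}$, and $\mathbb E\mu(y_{\ge s})\lesssim2J$ by Lemma 5. Since $\mathbb E\rho\le4$, the right side has expectation $\lesssim f(m)+16J$.

Define $R$ by the following process, restricted to outcomes in $X^m$. Choose $r$ uniformly from $1,\dots,m$, and concatenate $2r$ independent tuples. Each is the one-item tuple $(\epsilon)$ with probability $\frac12$, and is otherwise drawn from $\mathbf m_k$. Then $K(R)\lesssim k$, which proves (b). The process can produce $Y'$ from the bodies and last items of the runs, so

$$-\log R(Y')\le\log m+O(\rho)+\sum_{\text{runs}}K(\text{body})+\sum_{\text{kept last items }x}K(x).$$

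Adding the complexities of the replaced items and taking expectations proves (c). $\square$

Both theorems now follow by the same argument.

*Proof of Theorems 1 and 2.* The lower bounds were shown in Section 3. If $m=2$, the model $\mathbf m$ gives $S\lesssim J$. So let $m\ge4$. Take $Y'$, $R$ and $\kappa$ from Lemma 7, and let primes denote the quantities that belong to $Y'$.

The positions of the replaced items cost $O(\log m)$ bits in expectation. Hence $f(m)\lesssim f'(m)+\kappa$, and $J'\lesssim J$ by (1). With (b), (c) and (2), this gives

$$\mathbb E[-\log R(Y')]\lesssim f'(m)+16J,\qquad f'(m)+\kappa\lesssim f(m)+20J. \tag{8}$$

Let $R_1$ be the marginal of $R$ on the first $h$ coordinates. We can describe $Y'$ by giving $a'$, then $R$, and then a code for $b'$ under $R(\cdot\mid a')$. So $f'(m)\lesssim f'(h)+K(R)+\mathbb E[-\log R(b'\mid a')]$. By (8) and (b),

$$L:=\mathbb E[-\log R_1(a')]\lesssim f'(h)+20J,$$

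and therefore $2L-f'(m)\lesssim41J$. Apply Lemma 2 or Lemma 4 to $Y'$ and $R_1$. Since $23\cdot41+24\cdot4=1039$, either lemma gives a table $Q'$ with

$$2K(Q')+\mathbb E[-\log Q'(Y')]\lesssim f'(m)+1039J.$$

Finally, we let the universal model take care of the replaced items:

$$Q=\Big(1-\frac1m\Big)Q'+\frac1m\,\mathbf m.$$

Then $K(Q)\lesssim K(Q')$. The kept items together cost at most two bits more under $Q$ than under $Q'$. A replaced item $x$ costs at most $K(x)+\log m$. So $\mathbb E[-\log Q(Y)]\lesssim\mathbb E[-\log Q'(Y')]+\kappa$. By (8), $K(Q)+\delta(Q)\lesssim1059J$. $\square$

We have not tried to optimize the constant.

## 6 Over- and underfitting

We now ask how $S$ relates to the complexity of the process that produced the data.

### 6.1 Overfitting

The authors of [7] propose to keep one part of algorithmic statistics: rejecting models by their randomness deficiency. For a data set with shuffle $Y$, put

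$$d(D\mid i)=-\log p_i(D)-\mathbb E\,K(Y\mid i).$$

If the items are drawn independently from $p_i$, then $2^{d(D\mid i)}$ has expectation at most one, by the inequalities of Jensen and Kraft. So $d(D\mid i)$ counts bits of evidence against $p_i$. Theorem 1 tells us what such tests can establish about the complexity of the source.

**Corollary 1.** Every data set satisfies

$$J\lesssim\min_i\{K(i)+d(D\mid i)\}\lesssim CJ.$$

If its items are drawn independently from a source $p_i$, then with probability at least $1-2^{-c}$ we have $J\lesssim K(i)+c$ and $S\lesssim C\,(K(i)+c)$.

*Proof.* We have $I(a:b)\approx K(a)-K(a\mid b)\lesssim K(i)+K(a\mid i)-K(a\mid b,i)$. By symmetry of information and (2), this is

$$\lesssim K(i)-\log p_i(a)-\log p_i(b)-K(Y\mid i).$$

Taking expectations gives the lower bound. For the upper bound, $K(Y\mid i)\gtrsim K(Y)-K(i)$ shows that the minimum is $\lesssim S$, and Theorem 1 applies. The last claim follows from Markov's inequality. $\square$

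Thus $J$ is a lower confidence bound on the complexity of the source, and deficiency tests cannot improve it by more than a constant factor. Up to logarithmic terms, every model simpler than $J/2$ is rejected with $J/2$ bits of evidence, while some model of complexity at most $CJ$ has at most $CJ$ bits against it.

### 6.2 Underfitting

In [7], a sophistication is called consistent if, given enough data, it reflects the complexity of the source. For $S$, this holds as soon as half the sample identifies the source. The check is direct.

**Proposition 1.** Let the source $P$ be a table with $K(P)\le mn$, and let $\varepsilon=\mathbb E\,K(P\mid a)$. Then its sample satisfies

$$K(P)-2\varepsilon\lesssim J\lesssim S\lesssim K(P)+\varepsilon.$$

The same bounds hold for the expected values of $J$ and $S$ on a data set drawn from $P$.

*Proof.* The first inequality follows from (1). For the last,

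$$f(m)+\varepsilon\gtrsim\mathbb E\,K(P,Y)\approx K(P)+\mathbb E\,K(Y\mid P)\ge K(P)+\mathbb E[-\log P(Y)],$$

so $\delta(P)\lesssim\varepsilon$. A shuffled sample is again a sample. So the expected $J$ of the data set equals the $J$ of the source, and its expected $S$ is at most the $S$ of the source. $\square$

For example, let each item be a fixed text $w$ of length $n/2$, followed by $n/2$ coin flips. Then $S\approx K(w)$, however shallow $w$ is, while $f(m)\approx K(w)+mn/2$. So $S$ is unbounded on shallow data, and it differs from Kolmogorov complexity by an unbounded amount.

A rich source is usually not identified by the sample. Theorem 2 still describes the part that has been learned. Write $\lambda(Q)=\mathbb E_{x\sim P}[-\log Q(x)]$ for the loss on a fresh item.

**Corollary 2.** Let $P$ be a source, let $\eta$ be any real number, and put $e(j)=f(j)-\eta j$.

- (a) Every model satisfies $K(Q)+j(\lambda(Q)-\eta)\gtrsim e(j)$ for all $j\le m$.
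- (b) If $e(m)\ge0$, a model that attains $S$ satisfies $K(Q)\lesssim2Ce(h)$ and $m(\lambda(Q)-\eta)\lesssim2Ce(h)$.

*Proof.* Part (a) is (2). For (b), note that $J=2e(h)-e(m)$, that $K(Q)\lesssim S$, and that $m(\lambda(Q)-\eta)\le e(m)+S$. Now apply Theorem 2. $\square$

Suppose that $e(j)=\Theta(Aj^{1-\beta})$ over a range of sample sizes, where $0<\beta<1$ and this term dominates the logarithmic errors. Then models of size $\Theta(Am^{1-\beta})$ are necessary and sufficient for loss $\eta+\Theta(Am^{-\beta})$. A learning curve with exponent $\beta$ in the number of items thus forces the exponent $\beta/(1-\beta)$ in the size of the model. This relation is known for particular models of learning [16]. Here it holds for every source with such a curve, for learners with unbounded computing time.

If the range includes $m/t,\dots,m$ for a large enough constant $t$, then (a) with $j=\lceil m/t\rceil$ and (b) show that the model attaining $S$ itself has size $\Theta(Am^{1-\beta})$, in every programming language.

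Classical bounds of this kind measure redundancy against the entropy of the source [4, 13, 21]. In Corollary 2, $\eta$ may be far above the entropy, so structure that is not yet learnable from $m$ items is not charged to the model. Finzi et al. [9] use the area under a loss curve as a heuristic for the size of a time-bounded model. Our $J$ is such an area: it lies between the first and second halves of the curve $f(j+1)-f(j)$. We make no claim about the time-bounded setting.

### 6.3 Other variants

Theorem 1 allows a constant factor, and it lets the model leave an excess of order $J$. Neither can be avoided.

**Proposition 2.** Fix an even $m$ and let $n$ grow. Up to terms $O(\log n)$:

- (a) some data set has $J=h^2n/(m-1)$ and $S\ge hn$, so Theorem 1 fails for every $C<2$;
- (b) some data set has $J=S=n$, while every model with $\delta(Q)\le\sigma$ has $K(Q)\ge(m-1)(n-\sigma)$.

*Proof.* We omit the logarithmic terms. For (a), take $h$ jointly incompressible strings of length $n$, each twice. Then $f(m)=hn$. The two copies of a string fall in different halves with probability $h/(m-1)$, which gives the value of $J$. Applying (2) to one copy of each string gives $K(Q)-\frac12\log Q(D)\ge hn$ for every $Q$. So $S\ge hn$, and $S/J\ge2-2/m$.

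For (b), take $m-1$ jointly incompressible strings of length $n$, together with their bitwise sum modulo two. Then $f(j)=n\min\{j,m-1\}$, so $J=n$. The uniform model shows that $S=n$. Any $m-1$ of the items determine the last, so (2) gives

$$f(m)\le K(Q)-\log Q(D)+\log Q(x)$$

for each item $x$. If $\delta(Q)\le\sigma$, it follows that $-\log Q(x)\le\sigma$ for every item. The same inequality then gives $(m-1)n\le K(Q)+(m-1)\sigma$. $\square$

In (b), the smallest model within slack $J$ is trivial, while the smallest within slack $J/2$ has at least $(m-1)J/2$ bits. So $J$ does not characterize sophistication with a hard cut-off, and the objection of [7] to such cut-offs stands for several items as well.

The model class cannot be restricted to tables either. Take one absolutely non-stochastic string (see [19]) and $m-1$ empty items. Then $J\approx0$, but a simple table with small excess would be a good model for that string. The universal model, which causes underfitting for a single string, is what removes this depth from $S$.

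## 7 Discussion and conclusion

The first argument against sophistication in [7] is that one draw from a mixture is also a draw from one of its components, so the data cannot tell us which is the source. Several items can separate the two cases. If the component is chosen anew for each item, the shared information is bounded by the complexity of the mixture (Corollary 1). If it is chosen once, and half the sample identifies it, the shared information is the complexity of the component (Proposition 1).

The same applies to the painting. Whether the right model is "an image" or "a Monet" depends on the other items in the collection. Once the collection is given, Theorem 1 says that a search through all models and a comparison of two random halves find the same amount of structure, up to a constant factor and a logarithmic term.

This does not give an objective sophistication for a single undivided string. The division into items is supplied with the data, and $S$ depends on it. Nor is $S$ always the size of a model alone, since by Proposition 2 it must include redundancy that no small model explains.

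Two questions remain open. The best constant in Theorem 1 lies between $2$ and $1059$, and we do not know its value. Our models are also found by exhaustive search, and we do not know how much of the equivalence survives for compressors and models that must run in polynomial time.

## A Appendix

*Proof of Lemma 1.* We may take $\Lambda$ to be an integer. For $s\in\mathcal S$, let $g(s)=-\log\sum_QW(Q)2^{-\ell(s,Q)}$, so that $0\le g(s)\le\Lambda$. Group the terms of this sum by the value of $\lceil\ell(s,Q)\rceil$. The largest group shows that for some integer $r\in[0,\Lambda]$, the set $\{Q:\ell(s,Q)\le r\}$ has $W$-measure

$$w\ge\frac{2^{\,r-g(s)}}{2\Lambda+2}.$$

Draw $Q_1,Q_2,\dots$ independently from $W$. The first $\lceil\ln(2|\mathcal S|)/w\rceil$ draws miss this set with probability at most $1/(2|\mathcal S|)$. Put $\theta=(2\Lambda+2)(1+\ln(2|\mathcal S|))$, which is polynomial in $mn$. By the union bound, there is a list of length at most $\theta2^\Lambda$ in which every $s$ has an index $i$ with

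$$\log i+\ell(s,Q_i)\le g(s)+\log\theta.$$

If we add one to the right side and ask for a strict inequality, this property is semidecidable. So such a list can be found by search from $z$, $m$ and $n$. Let $\mathcal Q_0$ be the set of its entries. Then $K(Q_i)\lesssim K(z)+\log i$, which proves the lemma. $\square$

*Proof of Lemma 5.* Fix $y\in X^m$ and $j$, and let $A=\{1,\dots,j\}$. For $B\subseteq\{1,\dots,m\}$, write $y_B$ for the subtuple indexed by $B$, and $\bar B$ for the complement. Let $p,q,r,s$ be the subtuples indexed by $A\cap B$, $A\setminus B$, $B\setminus A$ and $\bar A\cap\bar B$. With all complexities conditioned on $B$, $j$ and $m$, submodularity gives

$$\begin{aligned}
K(p,q,r)+K(r)&\lesssim K(p,r)+K(q,r),\\
K(p,q,s)+K(s)&\lesssim K(p,s)+K(q,s),\\
K(p,q)+K(p,q,r,s)&\lesssim K(p,q,r)+K(p,q,s),\\
K(r,s)&\lesssim K(r)+K(s).
\end{aligned}$$

Add these inequalities, and drop the conditions on the right. With $B'$ the symmetric difference of $A$ and $B$, we obtain

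$$K(y_A\mid B)+K(y_{\bar A}\mid B)+K(y\mid B)\lesssim K(y_B)+K(y_{\bar B})+K(y_{B'})+K(y_{\bar B'}).$$

Now let $B$ be uniformly random. Then $B'$ is uniformly random too. The function $z\mapsto\mathbb E_B2^{-K(z\mid B)}$ is a semimeasure, lower semicomputable from $m$. So by Jensen's inequality, $\mathbb E_BK(z\mid B)\gtrsim K(z)$ for every fixed $z$. Averaging over $B$ therefore gives

$$I(y_{\le j}:y_{>j})\lesssim2\big(\mathbb E_B[K(y_B)+K(y_{\bar B})]-K(y)\big).$$

The right side does not depend on $j$, so it bounds $\mu(y)$. Take the expectation over $y=Y$. Since $Y$ is exchangeable,

$$\mathbb E\,\mu(Y)\lesssim2\big(\mathbb E_B[f(|B|)+f(m-|B|)]-f(m)\big).$$

Finally, for $i\le h$, apply submodularity to three disjoint subtuples of $Y$ of lengths $i$, $h-i$ and $h-i$. This gives $f(i)+f(m-i)\lesssim2f(h)$, and hence $\mathbb E\,\mu(Y)\lesssim2J$. $\square$
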